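# An Elementary Proof of the Hazard Rate Upper Bound on Cache Hit Probability for Independent Request Processes

Claude

*Autonomous unpublished manuscript*

A cache holds a few objects from a large catalog, and its performance is measured by the fraction of requests that it serves. For equal size objects with independent, stationary and ergodic request processes that possess hazard rates, Panigrahy, Nain, Neglia and Towsley showed that no non-anticipative policy does better than storing the objects with the largest hazard rates. We give a short proof of this theorem, which consists of integrating a product density and expanding a square. The proof assumes only that the request processes are independent and that request times have densities, and it gives the bound almost surely. It uses no infinitesimal conditioning, stochastic intensity theory, Palm calculus or ergodic theory. Stationarity enters only in the separate question of whether the long-run hit probability exists.

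## 1 Introduction

The *hit probability* of a caching policy is the long-run fraction of requests that find their object in the cache. A policy is *non-anticipative* if its decisions depend only on past requests. An upper bound valid for all such policies tells a designer how much a better policy could still gain.

### 1.1 The hazard rate upper bound

For a cache that holds $B$ objects of equal size, Panigrahy et al. [8] introduced the rule HR-E, which at each instant stores the $B$ objects with the largest hazard rates. Their main result [8, Theorem 1] concerns independent, stationary and ergodic request processes with hazard rates. It states that

$$h^{\text{HR-E}}\ \ge\ \max_{\pi\in\Pi}h^\pi, \tag{1}$$

where $h^\pi$ is the hit probability of $\pi$ and $\Pi$ is the class of non-anticipative policies.

We know of two proofs. The original one finds the conditional law of the requested object by a limit over shrinking time intervals, and then applies ergodic theory to the merged request stream. The proof of Carrasco, Ferragut and Paganini [3] rests on the smoothing formula for stochastic intensities and on Papangelou's theorem.

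### 1.2 Our Approach: a product density and a square

A density is a hazard rate times a survival function. Hence the density of the outcome "this history occurs, and the next request is for object $i$ at time $t$" is the hazard rate of $i$ times a factor that does not depend on $i$. This compares HR-E with any policy at a single request, and no conditional probability has to be computed.

For the long run we follow the *lead* of the policy over HR-E, rather than the two hit counts separately. Its mean square grows by at most one per request, so it is asymptotically negligible.

The paper contains the following results.

1. For independent request processes with densities, we prove an almost sure form of (1) that needs neither stationarity nor ergodicity (Theorem 1).
2. Under the same assumptions, we extend the proof to variable size objects (Corollary 1).
3. In the stationary and ergodic setting of [8], we show that $h^{\text{HR-E}}$ exists (Proposition 1) but can be random. In general, therefore, (1) has to be read as an almost sure inequality for each policy.

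Section 2 contains the entire proof of the bound. Sections 3 and 4 give the second and third results. Section 5 compares the proof with earlier work, and Section 6 concludes.

## 2 Equal Size Objects

There are $n$ objects of size one, and the cache has room for $B\le n$ of them.

### 2.1 Number of Hits for Independent Request Processes

Object $i$ is requested at times $0<T_{i,1}<T_{i,2}<\cdots$. We make two assumptions, both of which are hypotheses of [8, Theorem 1].

**(A1) Independence.** The $n$ request processes are mutually independent.

**(A2) Regularity.** For all $i$ and $m\ge1$, the vector $(T_{i,1},\dots,T_{i,m})$ has a density.

Almost surely no two requests coincide. Let $T_1<T_2<\cdots$ be the merged request times and let $R_k$ be the object requested at $T_k$. The history $\mathcal H_{i,t}$ is the list of request times of object $i$ strictly before $t$, and $\mathcal H_t=(\mathcal H_{1,t},\dots,\mathcal H_{n,t})$. Thus $\mathcal H_{T_k}$ records the first $k-1$ requests.

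Let $b$ be an increasing list of $m\ge0$ times and let $t$ be a later time. Write $f_i(b,t)$ for the density of $(T_{i,1},\dots,T_{i,m+1})$ at $(b,t)$, and put

$$G_i(b,t)=\int_t^\infty f_i(b,u)\,du,\qquad \lambda_i^*(t\mid b)=\frac{f_i(b,t)}{G_i(b,t)}. \tag{2}$$

The *hazard rate* of object $i$ at time $t$ is $\lambda^*_i(t)=\lambda_i^*(t\mid\mathcal H_{i,t})$. This is the usual ratio of conditional density to conditional survival function [8, Eq. (2)], in which the marginal density of $b$ cancels. We set the ratio to $0$ where it is undefined. The identity $f_i=\lambda_i^*G_i$ holds almost everywhere, because $G_i$ is finite almost everywhere and $f_i$ vanishes almost everywhere on $\{G_i=0\}$.

A *policy* $\pi\in\Pi$ is a measurable map that gives the set $\pi(t,\mathcal H_t)$ of at most $B$ objects cached at time $t$. The rule HR-E is the member of $\Pi$ that selects $B$ objects with the largest hazard rates, with any measurable way of breaking ties. Randomized policies and random tie-breaking are covered by fixing a random seed, independent of the requests, and averaging over it at the end. The hit indicators and hit counts are

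$$H_k^\pi=\mathbf 1\big(R_k\in\pi(T_k,\mathcal H_{T_k})\big),\qquad N_K^\pi=\sum_{k=1}^K H_k^\pi .$$

**Lemma 1 (Weighted hits).** *Assume (A1) and (A2). For every $\pi\in\Pi$, every $k\ge1$ and every bounded measurable $g\ge0$,*

$$\mathbb E\big[g(T_k,\mathcal H_{T_k})\,H_k^\pi\big]\ \le\ \mathbb E\big[g(T_k,\mathcal H_{T_k})\,H_k^{\text{HR-E}}\big].$$

*In particular, $\mathbb E[N_K^\pi]\le\mathbb E[N_K^{\text{HR-E}}]$ for all $K$.*

*Proof.* Fix nonnegative integers $m_1,\dots,m_n$ with sum $k-1$. Let $a_j$ be the list of the first $m_j$ request times of object $j$, let $u_j$ be its next request time, and put $a=(a_1,\dots,a_n)$. By independence, these variables have joint density $\prod_j f_j(a_j,u_j)$. Write $a<t$ if every time listed in $a$ precedes $t$.

The event that each object $j$ receives $m_j$ of the first $k-1$ requests, and that $R_k=i$, is

$$\{a<u_i,\ \text{ and }\ u_j>u_i\text{ for all }j\ne i\}.$$

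On this event $(T_k,\mathcal H_{T_k})=(u_i,a)$. Put $t=u_i$ and integrate each $u_j$, $j\neq i$, over $(t,\infty)$. By (2), the density that remains is

$$f_i(a_i,t)\prod_{j\ne i}G_j(a_j,t)=\lambda_i^*(t\mid a_i)\prod_{j=1}^nG_j(a_j,t).$$

Summing over the cached objects $i$ and over $m_1,\dots,m_n$ gives

$$\mathbb E\big[g(T_k,\mathcal H_{T_k})H_k^\pi\big]=\sum_{m_1+\dots+m_n=k-1}\ \int_{a<t} g(t,a)\Bigg[\sum_{i\in\pi(t,a)}\lambda_i^*(t\mid a_i)\Bigg]\prod_{j=1}^nG_j(a_j,t)\,da\,dt. \tag{3}$$

Only the bracket depends on $\pi$, and HR-E maximizes it at every $(t,a)$. For the last claim, take $g=1$ and sum over $k$. ∎

### 2.2 Upper Bound on the Hit Probability

As in [8], the hit probability of $\pi$ is $h^\pi=\lim_{K\to\infty}N_K^\pi/K$, when the limit exists.

The theorem in [8] is stated for *two-sided* processes, which also have requests at times $\cdots<T_{i,-1}<T_{i,0}\le0$. We allow this too. Histories then include these earlier requests, and the densities in (A2) and (2) are conditional on the requests for object $i$ up to time $0$. Hits are still counted from time $0$.

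**Theorem 1 (Hit probability).** *Let the request processes, one-sided or two-sided, satisfy (A1) and (A2). For every $\pi\in\Pi$,*

$$\limsup_{K\to\infty}\frac{N_K^\pi-N_K^{\text{HR-E}}}{K}\le0\quad\text{a.s.} \tag{4}$$

*Hence $h^\pi\le h^{\text{HR-E}}$ almost surely on the event that both limits exist. When the hit probabilities are constants, as they are taken to be in [8], this is (1).*

*Proof.* In the two-sided case, condition on all requests up to time $0$. By (A1) the $n$ futures remain independent, and each has its conditional law given its own past. So it suffices to treat the one-sided case.

Let $D_k=H_k^\pi-H_k^{\text{HR-E}}\in[-1,1]$, and let $L_k=\max(0,D_1+\dots+D_k)$ be the lead of $\pi$, with $L_0=0$. Then

$$L_k^2\le(L_{k-1}+D_k)^2\le L_{k-1}^2+2L_{k-1}D_k+1.$$

Since $L_{k-1}$ is a bounded nonnegative function of $\mathcal H_{T_k}$, Lemma 1 gives $\mathbb E[L_{k-1}D_k]\le0$. Therefore

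$$\mathbb E[L_K^2]\le K\quad\text{for all }K.$$

It follows that $\mathbb E\sum_{r\ge1}(L_{r^2}/r^2)^2\le\sum_{r\ge1}r^{-2}<\infty$, so $L_{r^2}/r^2\to0$ almost surely. For $r^2\le K<(r+1)^2$ we have $L_K\le L_{r^2}+2r$. Thus $L_K/K\to0$ almost surely, which is (4). ∎

## 3 Variable Size Objects

Let object $i$ have size $s_i>0$ and let the cache hold $B$ bytes. A *fractional policy* stores a fraction $x_i(t,\mathcal H_t)\in[0,1]$ of each object, subject to $\sum_is_ix_i\le B$. Policies that store only whole objects are a special case. A request for object $i$ earns the reward $c_ix_i$, where $c_i>0$ is a constant.

The *greedy rule* fills the cache in decreasing order of $c_i\lambda_i^*(t)/s_i$, and stores the first object that does not fit in part. For $c_i=s_i$ the reward counts byte hits, and the greedy rule is HR-VB of [8]. For $c_i=1$ the reward counts object hits, and the greedy rule is HR-VC of [8] with its randomized hit replaced by its mean.

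**Corollary 1 (Byte hits and object hits).** *Under (A1) and (A2), Lemma 1 and Theorem 1 hold for fractional policies, with rewards in place of hits and the greedy rule in place of HR-E.*

*Proof.* Rescale so that all $c_i\le1$. The bracket in (3) becomes $\sum_ic_i\lambda_i^*x_i$. Both proofs apply once we know that the greedy vector $x^*$ maximizes this sum. That is clear if all objects fit. Otherwise, let $\theta\ge0$ be the ratio $c_i\lambda_i^*/s_i$ of the first object that does not fit. Then $(c_i\lambda_i^*-\theta s_i)(x_i^*-x_i)\ge0$ for every $i$, and so

$$\sum_ic_i\lambda_i^*(x_i^*-x_i)\ge\theta\Big(B-\sum_is_ix_i\Big)\ge0.\qquad∎$$

## 4 Specific Request Processes

This section concerns the limit $h^{\text{HR-E}}$ itself, for equal size objects. It is not used in the proof of the bound.

### 4.1 Stationary and Ergodic Processes

We spell out the stationary model of [8] in the standard way [1, Chapter 1]. Under a law $\mathbb P_i^0$, the inter-request times $X_{i,k}=T_{i,k}-T_{i,k-1}$, $k\in\mathbb Z$, form a stationary ergodic sequence with finite mean $1/\lambda_i$. Each has a conditional density given its predecessors, so that hazard rates are defined.

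The request processes are independent. For object $i$, the sequence $(X_{i,k})_k$ and the age $s=-T_{i,0}$ have the joint law

$$\lambda_i\,\mathbf 1(0\le s<X_{i,1})\,ds\,d\mathbb P_i^0. \tag{5}$$

This is the classical construction of a process that is invariant under time shifts and has rate $\lambda_i$.

We use Birkhoff's theorem: the averages of an integrable stationary sequence converge almost surely, and the limit is the mean if the sequence is ergodic.

**Proposition 1 (Existence of the limit).** *In this model (A1) and (A2) hold, and $h^{\text{HR-E}}$ exists almost surely. Consequently, $\limsup_K N_K^\pi/K\le h^{\text{HR-E}}$ almost surely for every $\pi\in\Pi$.*

*Proof.* By (5), conditioning on the requests for object $i$ up to time $0$ amounts to conditioning $\mathbb P_i^0$ on $(X_{i,k})_{k\le0}$ and on $X_{i,1}>s$. This gives (A2). The last conditioning multiplies $f_i$ and $G_i$ by the same factor. So $\lambda_i^*(t)$ is a fixed function of the time since the last request for $i$ and of the earlier inter-request times.

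First let HR-E break ties by smallest index, so that it commutes with time shifts. Let $A(l)$ and $C(l)$ be the numbers of requests and of HR-E hits in $(0,l]$, for integer $l$. By independence the $n$ processes are jointly stationary. Hence the increments of $C$ are stationary and integrable, and $C(l)/l$ converges almost surely. Also $T_{i,k}/k\to1/\lambda_i$, so $A(l)/l\to\sum_i\lambda_i>0$. For large $l$ and $A(l)\le K\le A(l+1)$,

$$\frac{C(l)}{A(l+1)}\le\frac{N_K^{\text{HR-E}}}{K}\le\frac{C(l+1)}{A(l)},$$

so $h^{\text{HR-E}}$ exists. Any other tie-breaking gives the same limit, by (4) applied in both directions. The last claim also follows from (4). ∎

### 4.2 A Periodic On-Off Process

The proof in [8] deduces that hit probabilities are constant from the assertion that merging independent ergodic request processes gives an ergodic stream. The following example shows that this step needs a further hypothesis.

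Take $n=2$ and $B=1$. Let $U_1,U_2$ be independent and uniform on $[0,2)$, and put $O_i=U_i+[0,1)+2\mathbb Z$. Given these phases, let the requests form independent Poisson processes with rates $\mathbf 1(t\in O_i)$.

Each process is stationary, and each is ergodic. Indeed, given $U_i$, its successive blocks of length $2$ are i.i.d. A shift-invariant event therefore has conditional probability $0$ or $1$, and by invariance this value does not depend on $U_i$. Equivalently, the inter-request sequence is ergodic under $\mathbb P_i^0$ [1, Chapter 1].

Modulo $2$, the past requests for object $i$ are dense in $O_i$. They determine $U_i$, so $\lambda_i^*(t)=\mathbf 1(t\in O_i)$. Let $W$ be the length of $O_1\cap O_2\cap[0,2)$, which is uniform on $[0,1]$. Given the phases, each period has on average $2$ requests and $2-W$ hits under HR-E. By the strong law of large numbers,

$$h^{\text{HR-E}}=1-W/2,$$

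which is not constant. Theorem 1 and Proposition 1 apply to this example as they stand.

## 5 Related Literature

The rule HR-E, the bound (1) and the knapsack extensions are due to Panigrahy et al. [8]. Their key observation, that HR-E maximizes the sum of the cached hazard rates, is used in all three proofs. The proofs differ in how they pass from this observation to hit probabilities. Our descriptions and numbering refer to the arXiv versions of [8] and [3].

The proof in [8] first shows that a request at time $t$ is for object $i$ with probability $\lambda_i^*(t)/\sum_j\lambda_j^*(t)$. It does so by conditioning on a request in a short interval and letting the interval shrink. It then uses the formula at the random times $T_k$. Finally, it invokes ergodicity of the merged stream, ergodicity of the hit sequence, the ergodic theorem and dominated convergence. Here the exact identity (3) removes both the limit and the passage to random times. The estimate $\mathbb E[L_K^2]\le K$ replaces the ergodic steps, including the one that fails in Section 4.2.

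Carrasco et al. [3, Theorem 1] treat independent stationary requests and stationary predictable policies, and define the hit probability as a Palm probability. They show that stochastic intensities are preserved when the histories are merged. They identify the intensity of the hit process by the smoothing formula and its converse. They then pass to hit probabilities by the Palm formula for a superposition and Papangelou's theorem. Section 2 needs none of these results, and its policies need not be stationary.

The tools we use are classical. Multiplying densities by survival functions is the standard likelihood calculation for competing risks and for point processes; see [6, Sections 7.2–7.3] and [7, Proposition 3.1]. Controlling the square of a positive part is the one-dimensional case of Blackwell's approachability argument [2]. The passage through the subsequence $r^2$ comes from Rajchman's proof of the strong law; see [5, Section 5.1]. For the martingale and Palm methods that these tools replace, see [4]. Our contribution is to show that the elementary tools suffice for the caching bound, and that they give it almost surely without stationarity.

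## 6 Conclusion

For independent request processes with densities, the hazard rate bound follows from one integration and one second moment estimate. The same two steps cover variable object sizes. Stationarity and ergodicity of the individual processes ensure that the hit probability of HR-E exists, but they play no part in its optimality.

## 7 Appendix

### 7.1 Lemma 1 under conditional independence

The main theorem of [8] assumes (A1). Its finite-horizon lemma, for one-sided processes, is stated under another condition [8, Eq. (1)]: for each fixed $s>0$, the $n$ next request times are independent given $\mathcal H_s$, and each has its conditional law given its own history. We check that Lemma 1, and hence the one-sided case of Theorem 1, also holds under this condition and (A2).

Given $\mathcal H_s=a$, the next request times $u_j>s$ have joint density $\prod_jf_j(a_j,u_j)/G_j(a_j,s)$. Almost surely there are no simultaneous requests, since a first tie would be a tie between next request times after some rational $s$.

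Let $E_s=\{T_{k-1}<s\le T_k\}$, with $T_0=0$. This is the event that $\mathcal H_s$ lists exactly $k-1$ requests. Given such a history $a$, the integration in Lemma 1 shows that the outcome $T_k=t$, $R_k=i$ has density

$$\lambda_i^*(t\mid a_i)\prod_{j=1}^n\frac{G_j(a_j,t)}{G_j(a_j,s)},\qquad t>s.$$

The product does not depend on $i$, so the inequality of Lemma 1 holds whenever $g(T_k,\mathcal H_{T_k})$ vanishes off $E_s$. The events $E_s$, for rational $s>0$, are determined by $(T_k,\mathcal H_{T_k})$ and almost surely cover the sample space. Every weight $g$ is therefore a countable sum of such weights, and adding the inequalities proves the claim. ∎
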